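\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\bg}{\bm{g}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\rd}{\mathrm{d}}

\title{Sharp accuracy of ensemble Kalman estimates of Koopman modes and eigenvalues without a linearization assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EnKF-DMD method of Liu, Liu, Tong and Jiang estimates Koopman modes and eigenvalues with an ensemble Kalman filter. Its error bound assumes that the observation map is exactly linear on the ensemble at all times, and it controls the data misfit only down to the noise level. We analyze the filter with its actual nonlinear observation map and a fixed finite ensemble. Starting from an accurate initial ensemble, the error is controlled for all time by the Fourier sums of the noise at the Koopman frequencies. For independent noise of any size, the time-averaged squared misfit is asymptotic to an explicit multiple of $\log T/T$, and eigenvalues on the unit circle are recovered at rate $T^{-3/2}$ with the Cram\'er--Rao constant. The estimates remain consistent for ergodic systems whose observable has no finite Koopman expansion. For non-autonomous systems we prove a tracking bound that is quadratic in noise and drift, again without linearization.
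\end{abstract}

\noindent\textbf{Key words.} Dynamic mode decomposition, Koopman eigenvalues, ensemble transform Kalman filter, asymptotic efficiency

\noindent\textbf{MSC codes.} 37M10, 62F12, 93E11

\section{Introduction}
Many dynamical systems are known only through measured time series. Dynamic mode decomposition (DMD) \cite{Schmid} describes such a series by a few spatial modes, each multiplied by a fixed complex number at every time step. These numbers approximate eigenvalues of the Koopman operator \cite{Rowley}. Sensor noise biases DMD \cite{Dawson}, and several authors have combined it with Kalman filters to reduce the bias and to process data sequentially \cite{Nonomura,Falconer,LLTJ}.

Liu, Liu, Tong and Jiang \cite{LLTJ} collect the modes and eigenvalues in a parameter $\theta$ and update an ensemble $\{\theta_k^{(l)}\}$ using time-delay snapshots, modeled by a map $h_k(\theta)$. Their main theorem concerns the ensemble transform Kalman filter (ETKF). It assumes that the ensemble and the true parameters $\theta_k^\dagger$ stay bounded, and that there are matrices $H_k$ with
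\begin{equation}\label{eq:lin}
h_k(\theta_k^{(l)})=h_k(\theta_k^\dagger)+H_k(\theta_k^{(l)}-\theta_k^\dagger)\quad\text{for all }k,l,\qquad \sup_k\|H_k\|<\infty .
\end{equation}
For the ensemble prediction $\bar y_k$, the noise $\be_k$ and the drift $\delta\theta_k$, the conclusion is \cite[Theorems 4.3 and 4.5]{LLTJ}
\begin{equation}\label{eq:old}
\frac1T\sum_{k<T}\|\bar y_k-h_k(\theta_k^\dagger)\|^2\le \frac{C_1}T+\frac{C_2}T\sum_{k<T}\|\be_k\|+\frac{C_3}T\sum_{k<T}\|\delta\theta_k\| .
\end{equation}
Under persistent noise the right side does not tend to zero, and the bound gives no information on the eigenvalues. Moreover, \eqref{eq:lin} is a condition on the entire future of the algorithm. Since $h_k$ contains the powers $\lambda^k$, it fails for an accurate full-rank ensemble as soon as one eigenvalue lies on the unit circle (Section~\ref{sec:fail}).

Sharper results are known for related problems. For linear observations there are worst-case bounds quadratic in the noise \cite{HK,YP} and logarithmic bounds under martingale noise \cite{LW}. The extended Kalman filter has been analyzed locally for frequency tracking \cite{LaScala} and for regression with independent inputs \cite{VW}. Sanz-Alonso and Waniorek \cite{SW} prove long-time accuracy, at the noise level, of inflated square-root filters with nonlinear dynamics and linear observations. The frequency error $T^{-3/2}$ is classical for batch least squares \cite{Walker,Hannan} and was recently obtained, up to logarithms, for ESPRIT \cite{Ding}. None of these results covers EnKF-DMD. Its gain comes from a finite ensemble, the derivatives of $h_k$ grow with $k$, and overlapping delay windows make the gain depend on the noise that it multiplies.

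In this article we replace \eqref{eq:lin} and the boundedness of the ensemble by conditions on the system, the noise and the initial ensemble. For autonomous systems we prove the following.
\begin{itemize}
\item At every time, the misfit and the errors of the undamped modes and eigenvalues are bounded by Fourier averages of the noise plus a decaying transient. In the worst case this gives \eqref{eq:old} with $\|\be_k\|^2$ in place of $\|\be_k\|$ (Theorem~\ref{thm:auto}).
\item For independent noise, the left side of \eqref{eq:old} is $(c+o(1))\log T/T$ with an explicit $c$, and the undamped parameters are estimated efficiently (Theorem~\ref{thm:iid}).
\item For ergodic systems, consistency holds without a finite Koopman expansion (Corollary~\ref{cor:erg}).
\end{itemize}
For non-autonomous systems with noise level $s$ and suitably weighted drift $\delta\le s$, we obtain a mean squared error of order $s^{4/3}\delta^{2/3}$ (Theorem~\ref{thm:non}). All results are local: they need a full-rank initial ensemble near the truth. Some closeness is necessary (Section~\ref{sec:lock}).

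The proofs use three known ideas: a Gaussian filter can be read as a linear regression on its sample points \cite{Lefebvre,LRT}, noise can be averaged against a slowly varying gain as in stochastic approximation \cite{KC}, and a forgetting factor balances noise against drift \cite{GLP}. The main new step is Lemma~\ref{lem:step}. It shows that the ensemble regression slope, once the true oscillations are factored out, changes by only $O((1+\|\be_k\|)/k)$ per step.

Section~\ref{sec:pre} sets up the Koopman models and Section~\ref{sec:alg} recalls the filter. Section~\ref{sec:res} states the results, and Section~\ref{sec:ex} gives examples that explain the hypotheses. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and operator norms and ${}^*$ for the conjugate transpose.

\subsection{Koopman decomposition for autonomous systems}
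Let $x_{t+1}=F(x_t)$ and let $\bg$ be an observable with values in $\C^d$. The Koopman operator is $\varphi\mapsto\varphi\circ F$. If $\bg=\sum_{j=1}^r\varphi_j\bm\phi_j$ with $\varphi_j\circ F=\lambda_j\varphi_j$, then $\bg(x_t)=g_t(\theta)$, where
\[
g_t(\theta)=\sum_{j=1}^r\lambda_j^ta_j,\qquad \theta=(a_1,\lambda_1,\dots,a_r,\lambda_r)\in\C^p,\qquad p=r(d+1).
\]
Here $a_j=b_j\bm\phi_j$ and $b_j=\varphi_j(x_0)$. Only the product $a_j$ is identifiable. Using it as the parameter amounts to running the method of \cite{LLTJ} with no initial spread in $b_j\ne0$.

\subsection{Koopman decomposition for non-autonomous systems}\label{sec:prenon}
Following \cite{LLTJ}, a non-autonomous signal is written as $g_k(\theta_k^\dagger)=\sum_j\lambda_j(k)^ka_j(k)$, with drift $\delta\theta_k=\theta_{k+1}^\dagger-\theta_k^\dagger$. A time-dependent scalar can now be moved freely between $\lambda_j(k)^k$ and $a_j(k)$. We remove this ambiguity by normalizing one fixed entry of each $a_j(k)$ to $1$. In this case $\theta$ consists of the remaining $p=rd$ coordinates.

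\section{Koopman spectral estimation with ETKF}\label{sec:alg}
Fix a delay $n\ge0$ and a starting time $k_0\ge n+1$. The data are
\[
\hat y_k=h_k(\theta_k^\dagger)+\be_k,\qquad h_k(\theta)=\big(g_{k-n}(\theta),\dots,g_k(\theta)\big)\in\C^{(n+1)d},\qquad k\ge k_0 .
\]
Let $m_k$ and $\bar y_k$ be the averages of $\theta_k^{(l)}$ and $h_k(\theta_k^{(l)})$ over $l=1,\dots,N$. Define the deviation matrices and the covariance by
\[
X_k=\frac{[\theta_k^{(l)}-m_k]_{l=1}^N}{\sqrt{N-1}},\qquad Y_k=\frac{[h_k(\theta_k^{(l)})-\bar y_k]_{l=1}^N}{\sqrt{N-1}},\qquad P_k=X_kX_k^* .
\]
The ETKF \cite{Bishop} with the usual symmetric square root \cite{Hunt} is
\begin{equation}\label{eq:etkf}
\begin{aligned}
m_{k+1}&=m_k+K_k(\hat y_k-\bar y_k),\qquad K_k=X_kY_k^*(Y_kY_k^*+\sigma^2I)^{-1},\\
X_{k+1}&=\omega^{-1/2}X_k(I+\sigma^{-2}Y_k^*Y_k)^{-1/2}.
\end{aligned}
\end{equation}
The columns of $X_{k+1}$ again sum to zero, so $m_{k+1}$ and $X_{k+1}$ determine the next ensemble. The parameter $\sigma>0$ need not equal the true noise level.

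For autonomous systems we take $\omega=1$, which gives the update \cite[(3.7)]{LLTJ} with model noise covariance $Q=0$, as prescribed there. For non-autonomous systems we take $\omega<1$, which corresponds to choosing $Q_k$ proportional to the analysis covariance. For real data, \eqref{eq:etkf} preserves conjugate pairs of modes, so the real-valued filter is a special case. Throughout, $e_k=m_k-\theta_k^\dagger$.

\section{Analysis results}\label{sec:res}
\subsection{Autonomous system}
Let $\theta_k^\dagger\equiv\theta^\dagger$ with all $|\lambda_j^\dagger|\le1$. The modes in $U=\{j:|\lambda_j^\dagger|=1\}$ are called undamped, and we assume that they have distinct eigenvalues and $a_j^\dagger\ne0$. The others are called damped. If there are damped modes, fix $q<1$ larger than the moduli of their eigenvalues and put $\alpha=1/4$. Otherwise put $q=\alpha=0$.

Split $v\in\C^p$ into its undamped and damped coordinates $v_\ru,v_\rd$. Define a seminorm and a positive diagonal matrix $D_k$ by
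\begin{equation}\label{eq:norm}
|v|_k^2=\sum_{j\in U}\big(\|v_{a_j}\|^2+k^2|v_{\lambda_j}|^2\big),\qquad \|D_kv\|^2=k|v|_k^2+k_0\|v_\rd\|^2 .
\end{equation}
The error will be bounded in terms of
\[
S_{j,k}=\sum_{i=k_0}^{k-1}(\lambda_j^\dagger)^{-i}\be_i,\qquad \rho_k=k^{-3/4}\max_{j\in U}\max_{k_0\le i\le k}i^{-1/4}\|S_{j,i}\| ,
\]
with $\rho_k=0$ if $U$ is empty. Thus $\rho_k$ is a maximal version of the Fourier averages $\|S_{j,k}\|/k$.

\begin{asm}\label{asm}
For numbers $\kappa,\nu\ge1$ and $\eta>0$ the following hold.
\begin{enumerate}
\item[(a)] The initial ensemble satisfies
\[
\kappa^{-1}D_{k_0}^2\preceq\sigma^2P_{k_0}^{-1}\preceq\kappa D_{k_0}^2,\qquad \sigma\le\eta\sqrt{k_0},\qquad \|D_{k_0}e_{k_0}\|\le\eta\sqrt{k_0}.
\]
\item[(b)] For all $k\ge k_0$, the noise satisfies
\[
\sum_{i=k_0}^{k-1}\|\be_i\|\le\nu k,\qquad \rho_k\le\eta(k_0/k)^\alpha,\qquad \sum_{i=k_0}^{k-1}q^i\|\be_i\|\le\eta k_0 .
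\]
\end{enumerate}
\end{asm}

\begin{rem}
Only $\eta$ will have to be small. The mean noise size $\nu$ is arbitrary. The initial covariance is chosen by the user, and any $N\ge p+1$ suffices. Up to a constant, the condition on $e_{k_0}$ asks for accuracy $\eta/k_0$ in the undamped eigenvalues and $\eta$ in the other coordinates. For fixed $k_0$ and small noise, the DMD initialization of \cite{LLTJ} provides this by continuity, if the modes are linearly independent and the eigenvalues are distinct and nonzero. For undamped signals in large noise, one can take $k_0$ large and initialize with a batch fit to the first $k_0$ snapshots \cite{Walker,Hannan}.
\end{rem}

\begin{theorem}\label{thm:auto}
There are $\eta_0,C>0$, depending only on $\theta^\dagger,q,n,N,\kappa,\nu$, with the following property. If Assumption~\ref{asm} holds with $\eta\le\eta_0$, then the filter \eqref{eq:etkf} with $\omega=1$ satisfies, for all $k\ge k_0$,
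\begin{equation}\label{eq:point}
|e_k|_k+\|\bar y_k-h_k(\theta^\dagger)\|\le C\big(\rho_k+\eta(k_0/k)^{3/4}\big),\qquad \|e_{k,\rd}\|\le C\eta,
\end{equation}
and $C^{-1}D_k^2\preceq\sigma^2P_k^{-1}\preceq CD_k^2$. For every $T>k_0$,
\begin{equation}\label{eq:avg}
\frac1T\sum_{k=k_0}^{T-1}\|\bar y_k-h_k(\theta^\dagger)\|^2\le\frac{Ck_0\eta^2}T+\frac CT\sum_{k=k_0}^{T-1}\rho_k^2\le\frac{Ck_0\eta^2}T+\frac{16C}T\sum_{k=k_0}^{T-1}\|\be_k\|^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:auto}. Like \eqref{eq:old}, the result is deterministic. Boundedness of the ensemble is now a consequence. The misfit tends to zero whenever $\|S_{j,k}\|=o(k)$ for $j\in U$, and the undamped eigenvalues then have error $o(1/k)$.

For independent noise we can identify the leading term of the error. Suppose $\be_k=(\varepsilon_{k-n},\dots,\varepsilon_k)$, where $\varepsilon_t$ is the noise in snapshot $t$, so that consecutive windows share noise. Let $G_t$ be the Jacobian of $g_t$ at $\theta^\dagger$ in the undamped coordinates, and for large $k$ put
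\[
\Gamma_k=\sum_{t=0}^{k-1}G_t^*G_t,\qquad \zeta_k=\Gamma_k^{-1}\sum_{t=0}^{k-1}G_t^*\varepsilon_t .
\]
We regard $\zeta_k$ as a vector in $\C^p$ with zero damped part.

\begin{theorem}\label{thm:iid}
Let $U\ne\emptyset$, and let the $\varepsilon_t$ be i.i.d.\ with mean zero, $\E\varepsilon_t\varepsilon_t^*=s^2I$ and finite fourth moment. Take $\nu\ge1+s\sqrt{(n+1)d}$ and $\eta\le\eta_0$. Then Assumption~\ref{asm}(b) holds with probability at least $1-Cs^2/(k_0\eta^2)$. Almost surely on the event that Assumption~\ref{asm} holds, the filter of Theorem~\ref{thm:auto} has the following properties, even if its initial ensemble depends on the data.
\begin{enumerate}
\item[(i)] The misfit satisfies
\[
\lim_{T\to\infty}\frac1{\log T}\sum_{k=k_0}^{T-1}\|\bar y_k-h_k(\theta^\dagger)\|^2=(n+1)(d+3)|U|s^2 .
\]
\item[(ii)] $|e_k-\zeta_k|_k=O(k^{-3/5})$. For $j\in U$, the error in $\lambda_j$ is therefore $(\zeta_k)_{\lambda_j}+O(k^{-8/5})$, where
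\[
\E|(\zeta_k)_{\lambda_j}|^2=\frac{(12+o(1))s^2}{\|a_j^\dagger\|^2k^3}.
\]
\item[(iii)] For $j\in U$, the ensemble variance of $\lambda_j$ is $\dfrac{(12+o(1))\sigma^2}{(n+1)\|a_j^\dagger\|^2k^3}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:iid}. The failure probability is small if the noise is small or if $k_0$ is large. The leading term $\zeta_k$ is centered with covariance $s^2\Gamma_k^{-1}$. This is the Cram\'er--Rao bound for $k$ snapshots in circular Gaussian noise, even when the damped parameters are known. Parts (ii) and (iii) also describe the effect of the delay. It does not change the asymptotic error, but with $\sigma=s$ the ensemble understates the variance by the factor $n+1$. The choice $\sigma^2=(n+1)s^2$ corrects this.

Theorem~\ref{thm:auto} also allows the discarded part of a Koopman expansion to be treated as noise. That part may be large and may have continuous spectrum.

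\begin{corollary}\label{cor:erg}
Let $F$ preserve an ergodic probability measure $\mu$, let $\bg\in L^1(\mu;\C^d)$, and let $\hat y_k=(\bg(x_{k-n}),\dots,\bg(x_k))$. Let $\varphi_1,\dots,\varphi_r$ be Koopman eigenfunctions of modulus one with distinct eigenvalues $\lambda_j^\dagger$ and $\bm\phi_j=\int\bg\,\overline{\varphi_j}\,d\mu\ne0$. Put $a_j^\dagger=\varphi_j(x_0)\bm\phi_j$. For almost every $x_0$ and every $\kappa$ there are $\eta>0$ and $k_*$ such that, if $k_0\ge k_*$ and Assumption~\ref{asm}(a) holds, then $|e_k|_k\to0$ and $\bar y_k-h_k(\theta^\dagger)\to0$.
\end{corollary}

\subsection{Non-autonomous system}
We use the normalization of Section~\ref{sec:prenon}, and $|v|_k$ is defined by \eqref{eq:norm} with the sum over all modes. Take $\omega=1-1/L$ with an integer $L\ge2$, the memory length. In this subsection $D_k$ is defined by $\|D_kv\|^2=L|v|_k^2$.

\begin{asm}\label{asm:non}
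We have $n\ge r-1$, and there is $R\ge1$ such that for all $k\ge k_0$, all $j$ and all $j'\ne j$,
\[
\|a_j(k)\|\le R,\qquad R^{-1}\le|\lambda_j(k)|^k\le R,\qquad |\lambda_j(k)-\lambda_{j'}(k)|\ge R^{-1}.
\]
\end{asm}

\begin{theorem}\label{thm:non}
Under Assumption~\ref{asm:non}, there are $\eta_0,k_*,C>0$, depending only on $r,d,n,N,R,\kappa$, with the following property. Suppose that $k_0\ge\max(k_*,2L)$, that $\kappa^{-1}D_{k_0}^2\preceq\sigma^2P_{k_0}^{-1}\preceq\kappa D_{k_0}^2$, and that
\[
\max\Big\{|e_{k_0}|_{k_0},\ \sigma/\sqrt L,\ \sup_k\|\be_k\|,\ L\sup_k|\delta\theta_k|_k\Big\}\le\eta\le\eta_0 .
\]
Then $|e_k|_k\le C\eta$ for all $k\ge k_0$, and, with sums over $k_0\le k<T$,
\begin{equation}\label{eq:non}
\frac1T\sum_k\big(|e_k|_k^2+\|\bar y_k-h_k(\theta_k^\dagger)\|^2\big)\le C\Big(\frac{L\eta^2}T+\frac1T\sum_k\|\be_k\|^2+\frac{L^2}T\sum_k|\delta\theta_k|_k^2+\frac{\sigma^4}{L^2}\Big).
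\end{equation}
Suppose in addition that $\sigma\le1$, the true path is deterministic, and the noise is random with $\E\|\be_k\|^2\le s^2$ and $\E\be_k\be_l^*=0$ for $|k-l|>n$. Then \eqref{eq:non} holds in expectation with $\frac1T\sum_k\|\be_k\|^2$ replaced by $s^2/L$.
\end{theorem}

The proof is in Appendix~\ref{app:non}. If $\sigma\le s\le1$ and $|\delta\theta_k|_k\le\delta\le s$, the choice $L\asymp(s/\delta)^{2/3}$ gives a long-time mean squared error $O(s^{4/3}\delta^{2/3})$. Unlike the right side of \eqref{eq:old}, this tends to zero with the drift at a fixed noise level.

\section{Examples}\label{sec:ex}
\subsection{Failure of the linearization assumption}\label{sec:fail}
In the setting of Theorem~\ref{thm:auto}, let $j\in U$ and let $v$ be the coordinate vector of $\lambda_j$. A matrix satisfying the identity in \eqref{eq:lin} obeys $Y_k=H_kX_k$, so it equals $Y_kX_k^*P_k^{-1}$. By \eqref{eq:point} and \eqref{eq:H} below,
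\[
\|H_kv\|\ge\|\nabla h_k(\theta^\dagger)v\|-C\eta k\ge(\|a_j^\dagger\|-C\eta)k .
\]
Hence \eqref{eq:lin} is false for small $\eta$, even without noise.

\subsection{Convergence to a wrong parameter}\label{sec:lock}
Take $r=d=1$ and noise-free snapshots equal to $1$, generated by $(a,\lambda)=(1,1)$. The same data can be viewed as coming from $(a,\lambda)=(1,0)$ with noise $\be_k=(1,\dots,1)$. For this second parameter $U=\emptyset$, and Assumption~\ref{asm}(b) holds for large $k_0$. If the ensemble starts near $(1,0)$ as in Assumption~\ref{asm}(a), Theorem~\ref{thm:auto} shows that it stays bounded and that $\bar y_k\to0$. The true misfit does not vanish. So \eqref{eq:lin} cannot be dropped without a condition on the initialization.

\subsection{Necessity of the weight on the drift}
Take $r=d=1$, $n=0$, no noise, and $\lambda(k)=\exp(\mathrm i\beta\xi_k/k)$ with $0<\beta<1$ and independent fair signs $\xi_k$. Then $h_k(\theta_k^\dagger)=e^{\mathrm i\beta\xi_k}$, and every prediction from earlier data has mean squared error at least $\sin^2\beta$. Yet $\frac1T\sum_{k<T}\|\delta\theta_k\|=O(\log T/T)$. Thus the unweighted drift in \eqref{eq:old} cannot replace $|\delta\theta_k|_k$ in \eqref{eq:non}.

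\section{Conclusion}
We have proved long-time bounds for the ETKF version of EnKF-DMD with its nonlinear observation map. In the autonomous case the filter averages out any admissible noise that does not resonate with the modes, and under independent noise it attains the Cram\'er--Rao covariance for the undamped parameters. The analysis needs an accurate initial ensemble with $N\ge p+1$, and the non-autonomous result also needs small bounded noise. Exponentially growing modes and the perturbed-observation filter are not covered.

\begin{thebibliography}{99}\small
\bibitem{Bishop} C. H. Bishop, B. J. Etherton, and S. J. Majumdar, \emph{Adaptive sampling with the ensemble transform Kalman filter. Part I}, Mon. Weather Rev., 129 (2001).
\bibitem{Dawson} S. T. M. Dawson, M. S. Hemati, M. O. Williams, and C. W. Rowley, \emph{Characterizing and correcting for the effect of sensor noise in the dynamic mode decomposition}, Exp. Fluids, 57 (2016).
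\bibitem{VW} J. de Vilmarest and O. Wintenberger, \emph{Stochastic online optimization using Kalman recursion}, arXiv:2002.03636.
\bibitem{Ding} Z. Ding, E. N. Epperly, L. Lin, and R. Zhang, \emph{The ESPRIT algorithm under high noise: Optimal error scaling and noisy super-resolution}, arXiv:2404.03885.
\bibitem{Falconer} S. A. Falconer, D. J. B. Lloyd, and N. Santitissadeekorn, \emph{Combining dynamic mode decomposition with ensemble Kalman filtering for tracking and forecasting}, arXiv:2301.05504.
\bibitem{GLP} L. Guo, L. Ljung, and P. Priouret, \emph{Performance analysis of the forgetting factor RLS algorithm}, Int. J. Adapt. Control Signal Process., 7 (1993).
\bibitem{Hannan} E. J. Hannan, \emph{The estimation of frequency}, J. Appl. Probab., 10 (1973).
\bibitem{HK} B. Hassibi and T. Kailath, \emph{$H^\infty$ bounds for least-squares estimators}, IEEE Trans. Automat. Control, 46 (2001).
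\bibitem{Hunt} B. R. Hunt, E. J. Kostelich, and I. Szunyogh, \emph{Efficient data assimilation for spatiotemporal chaos: A local ensemble transform Kalman filter}, Phys. D, 230 (2007).
\bibitem{KC} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.
\bibitem{LaScala} B. F. La Scala, R. R. Bitmead, and M. R. James, \emph{Conditions for stability of the extended Kalman filter and their application to the frequency tracking problem}, Math. Control Signals Systems, 8 (1995).
\bibitem{LW} T. L. Lai and C. Z. Wei, \emph{Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems}, Ann. Statist., 10 (1982).
\bibitem{Lefebvre} T. Lefebvre, H. Bruyninckx, and J. De Schutter, \emph{Comment on ``A new method for the nonlinear transformation of means and covariances in filters and estimators''}, IEEE Trans. Automat. Control, 47 (2002).
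\bibitem{LLTJ} N. Liu, S. Liu, X. T. Tong, and L. Jiang, \emph{Estimate of Koopman modes and eigenvalues with Kalman filter}, arXiv:2410.02815.
\bibitem{LRT} S. Liu, S. Reich, and X. T. Tong, \emph{Dropout ensemble Kalman inversion for high dimensional inverse problems}, arXiv:2308.16784.
\bibitem{Nonomura} T. Nonomura, H. Shibata, and R. Takaki, \emph{Dynamic mode decomposition using a Kalman filter for parameter estimation}, arXiv:1804.00143.
\bibitem{Rowley} C. W. Rowley, I. Mezi\'c, S. Bagheri, P. Schlatter, and D. S. Henningson, \emph{Spectral analysis of nonlinear flows}, J. Fluid Mech., 641 (2009).
\bibitem{SW} D. Sanz-Alonso and N. Waniorek, \emph{Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems}, arXiv:2412.14318.
\bibitem{Schmid} P. J. Schmid, \emph{Dynamic mode decomposition of numerical and experimental data}, J. Fluid Mech., 656 (2010).
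\bibitem{Walker} A. M. Walker, \emph{On the estimation of a harmonic component in a time series with stationary independent residuals}, Biometrika, 58 (1971).
\bibitem{YP} S. Yasini and K. Pelckmans, \emph{Worst-case prediction performance analysis of the Kalman filter}, arXiv:1611.02050.
\end{thebibliography}

\appendix
\section{Proofs}
For a matrix $X$ of full row rank, let $X^+=X^*(XX^*)^{-1}$. Put $J_k=\nabla h_k(\theta_k^\dagger)$ and
\begin{gather*}
A_k=\sigma^2P_k^{-1},\qquad H_k=Y_kX_k^+,\qquad Z_k=Y_k-H_kX_k,\\
W_k=(I+\sigma^{-2}Z_kZ_k^*)^{-1},\qquad \tau_k=H_ke_k-\big(\bar y_k-h_k(\theta_k^\dagger)\big).
\end{gather*}
We call $H_k$ the \emph{slope} of $h_k$ on the ensemble at time $k$. The slope of any other map is defined in the same way and is linear in the map. Sums over $i$ without stated limits run over $k_0\le i<k$. Constants $c,C>0$ may change from line to line, and $\eta_0\le1$.

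\subsection{Proof for autonomous system}\label{app:auto}
Write
\begin{gather*}
x_i=|e_i|_i,\qquad z_i=\|e_{i,\rd}\|,\qquad w_i=1+\|\be_i\|,\\
\psi_i=\rho_i+\eta(k_0/i)^{3/4},\qquad [v]_i=|v|_i+(k_0/i)\|v_\rd\| .
\end{gather*}
The definitions and Assumption~\ref{asm} give
\begin{gather}
i^{3/4}\psi_i\ \text{is nondecreasing},\qquad \eta k_0/i\le\psi_i\le2\eta(k_0/i)^\alpha,\label{eq:psi}\\
\frac\sigma i\|D_iv\|\le\eta[v]_i,\qquad [v]_i\le\frac2{\sqrt i}\|D_iv\|,\qquad \sum_i[v]_i^2\le4\|D_kv\|^2 .\label{eq:br}
\end{gather}
We factor out the true oscillations by writing
\[
h_i=\sum_{j\in U}(\lambda_j^\dagger)^if_{i,j}+h_i^\rd,\qquad f_{i,j}(\theta)=(\lambda_j^\dagger)^{-i}\big(\lambda_j^{i-n}a_j,\dots,\lambda_j^ia_j\big),
\]
where $h_i^\rd$ collects the damped modes. If $B_{i,j}$ and $H_i^\rd$ are the slopes of $f_{i,j}$ and $h_i^\rd$ at time $i$, then
\begin{equation}\label{eq:split}
H_i=\sum_{j\in U}(\lambda_j^\dagger)^iB_{i,j}+H_i^\rd .
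\end{equation}
With $c_0$ and $\Lambda$ from Lemma~\ref{lem:map}, we call a time $i$ \emph{regular} if
\[
(2\Lambda)^{-1}D_i^2\preceq A_i\preceq2\Lambda D_i^2,\qquad x_i\le1/2,\qquad z_i\le c_0/2 .
\]
The four lemmas used in the next proof are stated and proved after it.

\begin{proof}[Proof of Theorem~\ref{thm:auto}]
We show by induction that
\begin{equation}\label{eq:ind}
(2\Lambda)^{-1}D_i^2\preceq A_i\preceq2\Lambda D_i^2,\qquad x_i\le M\psi_i,\qquad z_i\le M\eta .
\end{equation}
The constant $M\ge1$ is fixed in Step 3, and no constant $C$ depends on it. We then choose $\eta_0$ small in terms of $M$, so that in particular $M^2\eta_0\le1$ and \eqref{eq:ind} implies that $i$ is regular. Assumption~\ref{asm}(a) and Lemma~\ref{lem:map}(iii) give \eqref{eq:ind} for $i=k_0$. Suppose it holds for $k_0\le i<k$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:info}
A_k=A_{k_0}+\sum_iH_i^*W_iH_i,\qquad A_ke_k=A_{k_0}e_{k_0}+\sum_iH_i^*W_i(\be_i+\tau_i).
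\end{equation}

\emph{Step 1: the covariance.} Lemma~\ref{lem:step} and \eqref{eq:br} give $\|(H_i-J_i)v\|\le CM\eta[v]_i$, $\|H_iv\|+\|J_iv\|\le C[v]_i$ and $\|I-W_i\|\le C\eta^2$. For the matrix $\mathcal G_k$ of Lemma~\ref{lem:map}(iii), it follows that
\[
|v^*(A_k-\mathcal G_k)v|\le CM\eta\sum_i[v]_i^2\le CM\eta\|D_kv\|^2 .
\]
For small $\eta_0$ this proves the first part of \eqref{eq:ind} at time $k$. If $v_\rd=0$ and $v'_\ru=0$, the bound $\|H_iv\|\le C[v]_i$ in \eqref{eq:info} also gives
\begin{equation}\label{eq:cross}
|v^*A_kv'|\le Ck_0\ell_k|v|_k\|v'_\rd\|,\qquad \ell_k=1+\log(k/k_0).
\end{equation}

\emph{Step 2: the noise and the nonlinearity.} We claim that for all $v$,
\begin{equation}\label{eq:claim}
|v^*A_ke_k|\le C\mathcal R(v),\qquad \mathcal R(v)=k\psi_k|v|_k+k_0\eta\|v_\rd\| .
\end{equation}
The first condition in Assumption~\ref{asm}(b), applied on dyadic intervals, yields
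\[
\sum_iw_ii^{-3/4}\le Ck^{1/4},\qquad \sum_iw_ii^{-5/4}\le Ck_0^{-1/4},\qquad \sum_iw_ii^{-2}\le C/k_0 .
\]
By \eqref{eq:psi}, both $\psi_i$ and $\psi_{i+1}$ are at most $(k/i)^{3/4}\psi_k$. When damped modes are present, they are also at most $2\eta(k_0/i)^{1/4}$. Using the first bound for the term $|v|_i$ of $[v]_i$ and the second for the term with $v_\rd$, we get
\begin{equation}\label{eq:sum}
\sum_iw_i(\psi_i+\psi_{i+1})[v]_i\le C\mathcal R(v).
\end{equation}

We now estimate the terms in \eqref{eq:info}. By Assumption~\ref{asm} and Lemma~\ref{lem:step}, each of
\[
|v^*A_{k_0}e_{k_0}|,\qquad \sum_i\|H_iv\|\,\|I-W_i\|\,\|\be_i\|,\qquad \sum_i\|H_i^\rd v\|\,\|\be_i\|
\]
is at most $Ck_0\eta(|v|_k+\|v_\rd\|)\le C\mathcal R(v)$. By \eqref{eq:tau}, \eqref{eq:ind} and \eqref{eq:psi},
\[
\|\tau_i\|\le CM^2(\psi_i^2+\eta^2k_0/i)\le CM^2\eta\psi_i\le C\psi_i ,
\]
so \eqref{eq:sum} bounds the contribution of the $\tau_i$. In view of \eqref{eq:split}, there remains one sum for each $j\in U$. Summation by parts gives
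\[
\sum_i(B_{i,j}v)^*(\lambda_j^\dagger)^{-i}\be_i=(B_{k-1,j}v)^*S_{j,k}-\sum_{i=k_0}^{k-2}\big((B_{i+1,j}-B_{i,j})v\big)^*S_{j,i+1}.
\]
Since $\|S_{j,i}\|\le i\psi_i$, the bounds \eqref{eq:B} and \eqref{eq:slow} show that its modulus is at most
\[
Ck\psi_k[v]_{k-1}+C\sum_iw_i\psi_{i+1}[v]_i\le C\mathcal R(v).
\]
This proves \eqref{eq:claim}.

\emph{Step 3: closing the induction.} Take $v=e_k$ in \eqref{eq:claim}. By Step 1,
\[
kx_k^2+k_0z_k^2\le C(k\psi_kx_k+k_0\eta z_k).
\]
Without damped modes this is $x_k\le C\psi_k$. With damped modes it gives $kx_k^2\le C(k\psi_k^2+k_0\eta^2)$, and hence $x_k\le C\eta(k_0/k)^{1/4}$. In that case we apply \eqref{eq:claim} twice more, with $v$ equal to the damped and then the undamped part of $e_k$. Together with \eqref{eq:cross}, this gives
\[
z_k\le C(\eta+\ell_kx_k)\le C\eta,\qquad x_k\le C\big(\psi_k+(k_0/k)\ell_kz_k\big)\le C\psi_k .
\]
Choosing $M$ larger than these constants completes the induction.

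The bounds \eqref{eq:point} follow from \eqref{eq:ind}, \eqref{eq:tau} and \eqref{eq:psi}. Since $\sum_{k\ge k_0}(k_0/k)^{3/2}\le3k_0$, they imply the first inequality in \eqref{eq:avg}. For the second, note that $\rho_k\le\sum_ik^{-3/4}i^{-1/4}\|\be_i\|$. We have
\[
\sum_{1\le i<k}k^{-3/4}i^{-1/4}i^{-1/2}\le4k^{-1/2},\qquad \sum_{k>i}k^{-3/4}i^{-1/4}k^{-1/2}\le4i^{-1/2}.
\]
By Schur's test this kernel has norm at most $4$ on $\ell^2$, which completes the proof.
\end{proof}

The first two lemmas apply to both autonomous and non-autonomous systems.

\begin{lemma}\label{lem:reg}
If $P_k\succ0$, then $P_{k+1}\succ0$ and
\[
A_{k+1}=\omega(A_k+H_k^*W_kH_k),\qquad A_{k+1}(e_{k+1}+\delta\theta_k)=\omega\big(A_ke_k+H_k^*W_k(\be_k+\tau_k)\big).
\]
\end{lemma}
\begin{proof}
Since $Z_kX_k^*=0$, we have $X_kY_k^*=P_kH_k^*$ and $Y_kY_k^*+\sigma^2I=H_kP_kH_k^*+\sigma^2W_k^{-1}$. The Woodbury identity gives
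\[
\omega P_{k+1}=P_k-P_kH_k^*(H_kP_kH_k^*+\sigma^2W_k^{-1})^{-1}H_kP_k=\sigma^2(A_k+H_k^*W_kH_k)^{-1}
\]
and $K_k=(A_k+H_k^*W_kH_k)^{-1}H_k^*W_k$. The mean update reads $e_{k+1}+\delta\theta_k=e_k+K_k(\be_k+\tau_k-H_ke_k)$. Multiply it by $A_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $D$ be a positive diagonal matrix with $(2\Lambda)^{-1}D^2\preceq A_k\preceq2\Lambda D^2$, and let $C$ depend only on $N$ and $\Lambda$. Then the $p$ singular values of $DX_k$ lie in $[\sigma/C,C\sigma]$, and $\|D(\theta_k^{(l)}-m_k)\|\le C\sigma$ for all $l$. If also $\|\nabla^2h_k[v,v']\|\le\gamma\|Dv\|\|Dv'\|$ on a convex set containing the ensemble and $\theta_k^\dagger$, then
\begin{gather*}
\|(H_k-\nabla h_k(m_k))v\|\le C\gamma\sigma\|Dv\|,\qquad \|\bar y_k-h_k(m_k)\|+\|Z_k\|\le C\gamma\sigma^2,\\
\|I-W_k\|\le C\gamma^2\sigma^2,\qquad \|\tau_k\|\le C\gamma(\|De_k\|^2+\sigma^2).
\end{gather*}
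The first estimate holds for the slope of any map with the same Hessian bound.
\end{lemma}
\begin{proof}
The first two claims follow from $(DX_k)(DX_k)^*=\sigma^2DA_k^{-1}D$. Expand $h_k(\theta_k^{(l)})$ to first order about $m_k$. The remainders have norm at most $C\gamma\sigma^2$, and their average is $\bar y_k-h_k(m_k)$. Their deviation matrix $\Delta$ satisfies $\|\Delta\|\le C\gamma\sigma^2$ and $Y_k=\nabla h_k(m_k)X_k+\Delta$. Hence
\begin{equation}\label{eq:slope}
H_k=\nabla h_k(m_k)+\Delta(DX_k)^+D,\qquad Z_k=\Delta(I-X_k^+X_k).
\end{equation}
This gives the bounds on $H_k$, $Z_k$ and $W_k$. The bound on $\tau_k$ follows from
\[
\tau_k=(H_k-\nabla h_k(m_k))e_k+\big(h_k(\theta_k^\dagger)-h_k(m_k)+\nabla h_k(m_k)e_k\big)-\big(\bar y_k-h_k(m_k)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:map}
There are $c_0>0$ and $\Lambda\ge1$, depending only on $\theta^\dagger,q,n,\kappa$, such that the following hold.
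\begin{enumerate}
\item[(i)] Let $\mathcal B_i=\{\theta:|\theta-\theta^\dagger|_i\le1,\ \|(\theta-\theta^\dagger)_\rd\|\le c_0\}$. On $\mathcal B_i$, the derivatives of order at most three of $f_{i,j}$ and of $i(f_{i+1,j}-f_{i,j})$ are bounded by $C$ with respect to $|\cdot|_i$. Those of $h_i^\rd$ are bounded by $Cq^i/i$ with respect to $\|v_\rd\|$.
\item[(ii)] Let $D_{k,\ru}$ be the undamped block of $D_k$. Then $D_{k,\ru}^{-1}\Gamma_kD_{k,\ru}^{-1}\to\Gamma=\bigoplus_{j\in U}\Gamma^{(j)}\succ0$, where
\[
\Gamma^{(j)}=\int_0^1V_j(t)^*V_j(t)\,dt,\qquad V_j(t)=\big[\,I_d,\ ta_j^\dagger/\lambda_j^\dagger\,\big].
\]
The last diagonal entry of $(\Gamma^{(j)})^{-1}$ is $12/\|a_j^\dagger\|^2$, and $\operatorname{tr}\big(V_j(1)(\Gamma^{(j)})^{-1}V_j(1)^*\big)=d+3$.
\item[(iii)] Under Assumption~\ref{asm}(a), $\mathcal G_k=A_{k_0}+\sum_iJ_i^*J_i$ satisfies $\Lambda^{-1}D_k^2\preceq\mathcal G_k\preceq\Lambda D_k^2$ for all $k\ge k_0$.
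\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $c_0$ with $|\lambda_j^\dagger|+2c_0<q$ for all damped $j$, and consider $\mathcal B_i$ with both radii doubled. There $|\lambda_j-\lambda_j^\dagger|\le2/i$ for $j\in U$, so $\|f_{i,j}\|\le C$ and
\[
\|f_{i+1,j}-f_{i,j}\|=|\lambda_j/\lambda_j^\dagger-1|\,\|f_{i,j}\|\le C/i .
\]
Also $\|h_i^\rd\|\le Cq^i/i$ there. These maps are polynomials, so Cauchy's estimates give the claim.

(ii) We have $G_tv_\ru=\sum_{j\in U}(\lambda_j^\dagger)^t(v_{a_j}+tv_{\lambda_j}a_j^\dagger/\lambda_j^\dagger)$. The normalized diagonal blocks are Riemann sums for $\Gamma^{(j)}$. The entries of the other blocks are constant multiples of $k^{-1-l}\sum_{t<k}t^lz^t$ with $l\le2$, $|z|=1$ and $z\ne1$. These are $O(1/k)$ by summation by parts. In the basis formed by an orthonormal basis of $(a_j^\dagger)^\perp\times\{0\}$ and the vectors $(a_j^\dagger/\lambda_j^\dagger,0)/\|a_j^\dagger\|$ and $(0,1)/\|a_j^\dagger\|$, the quadratic forms $\Gamma^{(j)}$ and $V_j(1)^*V_j(1)$ have the matrices
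\[
I_{d-1}\oplus\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}=I_{d-1}\oplus\begin{pmatrix}4&-6\\-6&12\end{pmatrix}^{-1}\qquad\text{and}\qquad I_{d-1}\oplus\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The remaining claims follow.

(iii) The upper bound follows from $\|J_iv\|\le C[v]_i$ and \eqref{eq:br}. The last block of $J_iv$ gives $\|G_iv_\ru\|\le\|J_iv\|+Cq^i\|v_\rd\|$, and $\sum_{t<k_0}\|G_tv_\ru\|^2\le C\|D_{k_0}v\|^2$. Therefore
\[
v_\ru^*\Gamma_kv_\ru+\|D_{k_0}v\|^2\le Cv^*\mathcal G_kv .
\]
By (ii), the left side is at least $c\|D_kv\|^2$ once $k$ exceeds some $k_1=k_1(\theta^\dagger)$. For $k\le k_1$, use $D_k^2\preceq k_1^3D_{k_0}^2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\sigma\le\eta\sqrt{k_0}$ with $\eta$ sufficiently small. At every regular time $i$, for all $v$ and $j\in U$,
\begin{gather}
\|(H_i-J_i)v\|+\|(B_{i,j}-\nabla f_{i,j}(\theta^\dagger))v\|\le C\Big(x_i|v|_i+\frac{z_i}i\|v_\rd\|+\frac\sigma i\|D_iv\|\Big),\label{eq:H}\\
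\|H_iv\|+\|J_iv\|+\|B_{i,j}v\|\le C[v]_i,\qquad \|H_i^\rd v\|\le Cq^i[v]_i,\qquad \|I-W_i\|\le\frac{C\sigma^2}{i^2},\label{eq:B}\\
\|\tau_i\|\le C\Big(x_i^2+\frac{k_0z_i^2+\sigma^2}i\Big),\qquad \|\bar y_i-h_i(\theta^\dagger)\|\le C\Big(x_i+\frac{z_i+\sigma^2}i\Big).\label{eq:tau}
\end{gather}
If $i+1$ is also regular, then
\begin{equation}\label{eq:slow}
\|(B_{i+1,j}-B_{i,j})v\|\le C\frac{w_i}i[v]_i .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:taylor}, the deviations $u_i^{(l)}=\theta_i^{(l)}-m_i$ satisfy $|u_i^{(l)}|_i\le C\sigma/\sqrt i$ and $\|u^{(l)}_{i,\rd}\|\le C\sigma/\sqrt{k_0}$. Both are at most $C\eta$, so the ensemble lies in $\mathcal B_i$. By Lemma~\ref{lem:map}(i), Lemma~\ref{lem:taylor} applies to $h_i$ and $f_{i,j}$ with $D=D_i$ and $\gamma=C/i$. Together with the mean value inequality between $m_i$ and $\theta^\dagger$ and with \eqref{eq:br}, it gives \eqref{eq:H}--\eqref{eq:tau}, except for the bound on $H_i^\rd$. For that bound, the deviation matrix of $h_i^\rd$ has norm at most $C(q^i/i)\sigma/\sqrt{k_0}$. Hence $\|H_i^\rd v\|\le Cq^i\|D_iv\|/(i\sqrt{k_0})\le Cq^i[v]_i$.

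To prove \eqref{eq:slow}, we first bound the motion of the ensemble. From $Y_i=H_iX_i+Z_i$, \eqref{eq:br} and $\|Z_i\|\le C\sigma^2/i$ we get $\|Y_i\|\le C\sigma/\sqrt i$. Thus
\[
\|D_iK_i\|\le C/\sqrt i,\qquad \|I-(I+\sigma^{-2}Y_i^*Y_i)^{-1/2}\|\le C/i .
\]
Since $\|\hat y_i-\bar y_i\|\le Cw_i$ by \eqref{eq:tau}, the update \eqref{eq:etkf} gives
\begin{equation}\label{eq:move}
|m_{i+1}-m_i|_i\le\frac{Cw_i}i,\qquad \|D_i(X_{i+1}-X_i)\|\le\frac{C\sigma}i,\qquad |u_{i+1}^{(l)}-u_i^{(l)}|_i\le\frac{C\sigma}{i^{3/2}} .
\end{equation}
For $t\in\{i,i+1\}$, formula \eqref{eq:slope} reads $B_{t,j}=\nabla f_{t,j}(m_t)+\Delta_t(D_iX_t)^+D_i$, where $\Delta_t$ is the deviation matrix of the vectors
\[
\int_0^1(1-\beta)\,\nabla^2f_{t,j}(m_t+\beta u_t^{(l)})[u_t^{(l)},u_t^{(l)}]\,d\beta,\qquad l=1,\dots,N.
\]
All points involved lie in $\mathcal B_i$, because $\mathcal B_{i+1}\subset\mathcal B_i$. Lemma~\ref{lem:map}(i) and \eqref{eq:move} give
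\[
\|(\nabla f_{i+1,j}(m_{i+1})-\nabla f_{i,j}(m_i))v\|\le\frac{Cw_i}i|v|_i,\qquad \|\Delta_t\|\le\frac{C\sigma^2}i,\qquad \|\Delta_{i+1}-\Delta_i\|\le\frac{C\sigma^2w_i}{i^2}.
\]
Since $D_i\preceq D_{i+1}\preceq3D_i$, both matrices $D_iX_t$ have singular values in $[\sigma/C,C\sigma]$. By \eqref{eq:move} and the formula for $X^+$, the matrices $(D_iX_t)^+$ have norm at most $C/\sigma$ and differ by at most $C/(\sigma i)$. Altogether,
\[
\|(B_{i+1,j}-B_{i,j})v\|\le\frac{Cw_i}i\Big(|v|_i+\frac\sigma i\|D_iv\|\Big)\le\frac{Cw_i}i[v]_i .\qedhere
\]
\end{proof}

\subsection{Proofs for independent noise and ergodic systems}\label{app:iid}
\begin{proof}[Proof of Theorem~\ref{thm:iid}]
\emph{Step 1: the noise conditions.} Each of the $n+1$ blocks of $S_{j,k}$ is a sum of independent centered vectors. Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\max_{t\le i\le t+l}\|S_{j,i}-S_{j,t}\|^2\le Cs^2l .
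\end{equation}
The condition on $\rho_k$ holds if $\|S_{j,i}\|\le\eta k_0^{1/4}i^{3/4}$ for all $i$ and $j$. By \eqref{eq:doob}, this fails for some $i\in[2^bk_0,2^{b+1}k_0]$ with probability at most $C2^{-b/2}s^2/(k_0\eta^2)$. We sum over $b\ge0$.

Next, $\E\|\be_i\|\le\nu-1$, and the variables $\|\be_i\|$ are independent within each residue class modulo $n+1$. The same dyadic argument shows that $\sum_i(\|\be_i\|-\E\|\be_i\|)>k$ for some $k$ with probability at most $Cs^2/k_0$. Finally, $\E(\sum_{i\ge k_0}q^i\|\be_i\|)^2\le Cs^2$, and Chebyshev's inequality handles the third condition. This proves the probability bound.

From now on we work on the event that Assumption~\ref{asm} holds, so every time is regular. Constants in $O(\cdot)$ may depend on the realization and on all fixed parameters. Put $\iota=1/25$. By \eqref{eq:doob} and the Borel--Cantelli lemma, $\|S_{j,i}\|=O(i^{1/2+\iota})$ almost surely. Hence
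\[
x_i=O(i^{-1/2+\iota}),\qquad \|\tau_i\|=O(i^{-1+2\iota}).
\]

\emph{Step 2: the dependence between slope and noise.} Let $v_\rd=0$ and $|v|_k\le1$. All estimates below are uniform in such $v$. Put $E_{i,j}=B_{i,j}-\nabla f_{i,j}(\theta^\dagger)$. For $i\le k$, Lemmas~\ref{lem:map}(i) and~\ref{lem:step} give
\begin{equation}\label{eq:E}
\|(H_i-J_i)v\|+\|E_{i,j}v\|=O(i^{-1/2+\iota}),\qquad \|(E_{i+1,j}-E_{i,j})v\|\le Cw_i/i .
\end{equation}
Let $I_b$ be the set of integers $i\ge k_0$ in $[b^{3/2},(b+1)^{3/2})$, so $|I_b|\le Cb^{1/2}$. If $I_b$ is nonempty, let $t_b$ be its first element. Replacing $E_{i,j}$ by $E_{t_b,j}$ on $I_b$ and bounding the difference by \eqref{eq:E}, we obtain
\[
\Big|\sum_{i\in I_b,\ i<k}(E_{i,j}v)^*(\lambda_j^\dagger)^{-i}\be_i\Big|\le O(b^{3\iota/2})\,\Xi_b,
\]
where
\[
\Xi_b=b^{-3/4}\max_{i\in I_b}\|S_{j,i+1}-S_{j,t_b}\|+b^{-3/2}\Big(\sum_{i\in I_b}w_i\Big)^2 .
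\]
The variables $\Xi_b$ depend only on the noise, and $\E\Xi_b\le Cb^{-1/2}$ by \eqref{eq:doob}. Thus $\sum_bb^{-1/2-\iota}\Xi_b<\infty$ almost surely. The blocks with $b\le k^{2/3}$ therefore contribute $O(k^{1/3+5\iota/3})=O(k^{2/5})$ in total. Since $(H_i-J_i)v=\sum_j(\lambda_j^\dagger)^iE_{i,j}v+H_i^\rd v$, and the terms with $H_i^\rd$ contribute $O(1)$,
\[
\sum_i\big((H_i-J_i)v\big)^*\be_i=O(k^{2/5}).
\]

\emph{Step 3: parts (ii) and (iii).} In the second identity of \eqref{eq:info}, the initial term and the terms with $I-W_i$ contribute $O(1)$, and the $\tau_i$ contribute $O(k^{2\iota})$. Apart from a bounded number at each end, every snapshot appears in exactly $n+1$ windows. Finite fourth moments give $\|\varepsilon_t\|=O(t^{1/4})$ almost surely. Hence
\[
v^*A_ke_k=\sum_i(J_iv)^*\be_i+O(k^{2/5})=(n+1)v_\ru^*\Gamma_k\zeta_{k,\ru}+O(k^{2/5}).
\]
In the same way, the first identity of \eqref{eq:info} and \eqref{eq:E} give, for $v'_\rd=0$,
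\begin{equation}\label{eq:Alim}
v^*A_kv'=(n+1)v_\ru^*\Gamma_kv'_\ru+O(k^{1/2+\iota})|v'|_k .
\end{equation}
Apply \eqref{eq:Alim} to the undamped part of $e_k$ and \eqref{eq:cross} to its damped part. This yields $v^*A_ke_k=(n+1)v_\ru^*\Gamma_ke_{k,\ru}+O(k^{2\iota})$, and so $v_\ru^*\Gamma_k(e_k-\zeta_k)_\ru=O(k^{2/5})$. Taking $v$ proportional to the undamped part of $e_k-\zeta_k$ and using Lemma~\ref{lem:map}(ii), we obtain $|e_k-\zeta_k|_k=O(k^{-3/5})$. The covariance of $\zeta_{k,\ru}$ is $s^2\Gamma_k^{-1}$, so the same lemma completes (ii).

The matrices $D_k^{-1}A_kD_k^{-1}$ and their inverses are bounded. Their off-diagonal blocks tend to zero by \eqref{eq:cross}, and their undamped block tends to $(n+1)\Gamma$ by \eqref{eq:Alim}. The undamped block of $D_kP_kD_k$ therefore tends to $\sigma^2\Gamma^{-1}/(n+1)$. This proves (iii).

\emph{Step 4: part (i).} By Lemma~\ref{lem:taylor}, Lemma~\ref{lem:map}(i) and part (ii),
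\[
\bar y_k-h_k(\theta^\dagger)=J_k\zeta_k+O(k^{-3/5}+x_k^2+k^{-1})=J_k\zeta_k+O(k^{-3/5}).
\]
The error is square summable, so it suffices to study $\sum_{k<T}\chi_k/k$, where $\chi_k=k\|J_k\zeta_k\|^2$ and the sum starts once $\Gamma_k$ is invertible. Since $\Gamma$ is block diagonal, Lemma~\ref{lem:map}(ii) gives
\[
\E\chi_k=ks^2\sum_{t=k-n}^k\operatorname{tr}(G_t\Gamma_k^{-1}G_t^*)\longrightarrow(n+1)(d+3)|U|s^2 .
\]
Moreover, $\chi_k=\sum_{t,t'<k}\varepsilon_t^*Q^{(k)}_{tt'}\varepsilon_{t'}$ with deterministic matrices of norm at most $C/k$. A term of $\chi_k$ and a term of $\chi_l$ are uncorrelated unless they have the same index set $\{t,t'\}$. Hence $|\operatorname{Cov}(\chi_k,\chi_l)|\le C'k/l$ for $k\le l$, where $C'$ also depends on the fourth moment. The variance of $\sum_{k<T}\chi_k/k$ is therefore $O(\log T)$. Chebyshev's inequality and the Borel--Cantelli lemma give the asserted limit almost surely along $T=\lceil e^{b^2}\rceil$. The sum is monotone in $T$, so the limit holds along all $T$.
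\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erg}]
All eigenvalues have modulus one, so $q=\alpha=0$. The noise in snapshot $t$ is $\bg_\perp(x_t)$, where $\bg_\perp=\bg-\sum_j\varphi_j\bm\phi_j$. Eigenfunctions with distinct eigenvalues are orthogonal, so $\int\overline{\varphi_j}\,\bg_\perp\,d\mu=0$. Also
\[
(\lambda_j^\dagger)^{-t}\bg_\perp(x_t)=\varphi_j(x_0)\,(\overline{\varphi_j}\,\bg_\perp)(x_t).
\]
For almost every $x_0$, Birkhoff's theorem shows that $\tilde S_{j,k}=\sum_{i=n}^{k-1}(\lambda_j^\dagger)^{-i}\be_i$ is $o(k)$. It also gives the first condition of Assumption~\ref{asm}(b) for large $k_0$, with $\nu=1+(n+1)\int\|\bg_\perp\|\,d\mu$. Since $S_{j,k}=\tilde S_{j,k}-\tilde S_{j,k_0}$,
\[
\sup_k\rho_k\le2\max_j\sup_{i\ge k_0}\|\tilde S_{j,i}\|/i\le\eta_0
\]
for large $k_0$. For fixed $k_0$ we have $\rho_k\to0$. Now apply \eqref{eq:point} with $\eta=\eta_0$.
\end{proof}

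\subsection{Proof for non-autonomous system}\label{app:non}
\begin{proof}[Proof of Theorem~\ref{thm:non}]
\emph{Step 1: the observation map.} If $|\theta-\theta_k^\dagger|_k\le2$, then $|\lambda_j|^t\le Re^2$ for $0\le t\le k$. By Cauchy's estimates, the first two derivatives of $h_k$ are bounded by $C$ with respect to $|\cdot|_k$ on the set $|\theta-\theta_k^\dagger|_k\le1$. The block of $J_kv$ belonging to snapshot $k-l$ is
\[
\sum_j\lambda_j(k)^{-l}u_j+O(|v|_k/k),\qquad u_j=\lambda_j(k)^k\Big(v_{a_j}+kv_{\lambda_j}\frac{a_j(k)}{\lambda_j(k)}\Big).
\]
By Assumption~\ref{asm:non}, the Vandermonde matrix $(\lambda_j(k)^{-l})_{0\le l<r,\,1\le j\le r}$ has a uniformly bounded inverse. At the normalized entry, $u_j$ equals $\lambda_j(k)^{k-1}kv_{\lambda_j}$. So $\|u_j\|$ controls first $k|v_{\lambda_j}|$ and then $\|v_{a_j}\|$. Thus $c|v|_k\le\|J_kv\|\le C|v|_k$ for $k\ge k_*$, if $k_*$ is large enough. It follows that for some $\Lambda$,
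\[
\Lambda^{-1}D_k^2\preceq\mathcal G_k:=\omega^{k-k_0}A_{k_0}+\sum_i\omega^{k-i}J_i^*J_i\preceq\Lambda D_k^2 .
\]
The upper bound uses $\sum_i\omega^{k-i}\le L$. For the lower bound, note that $\omega^{k-i}\ge1/4$ and $|v|_i\ge|v|_k/2$ when $k-L\le i\le k$. Keep the first term if $k-k_0\le L$, and the last $L$ summands otherwise.

\emph{Step 2: the uniform bound.} Put $x_i=|e_i|_i$ and $\beta=\sigma/\sqrt L\le\eta$. We prove by induction that $(2\Lambda)^{-1}D_i^2\preceq A_i\preceq2\Lambda D_i^2$ and $x_i\le M\eta$. As before, $M\ge1$ is chosen first, and then $\eta_0\le M^{-2}$ is taken small. The claim holds at $k_0$. Suppose it holds for $k_0\le i<k$. Lemma~\ref{lem:taylor} with $D=D_i$ and $\gamma=C/L$ gives
\begin{equation}\label{eq:nonstep}
\begin{gathered}
\|(H_i-J_i)v\|\le C(x_i+\beta)|v|_i,\qquad \|I-W_i\|\le C\beta^2,\\
\|\tau_i\|\le C(x_i^2+\beta^2),\qquad \|\bar y_i-h_i(\theta_i^\dagger)\|\le C(x_i+\beta^2).
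\end{gathered}
\end{equation}
By Lemma~\ref{lem:reg} and \eqref{eq:nonstep}, $|v^*(A_k-\mathcal G_k)v|\le CM\eta\|D_kv\|^2$. This gives the covariance bound at time $k$. The same lemma gives
\[
A_ke_k=\omega^{k-k_0}A_{k_0}e_{k_0}+\sum_i\omega^{k-i}\big(H_i^*W_i(\be_i+\tau_i)-\omega^{-1}A_{i+1}\delta\theta_i\big).
\]
Define
\[
\tilde\rho_k=L^{-1/2}\Big\|D_k^{-1}\sum_i\omega^{k-i}J_i^*\be_i\Big\|,\qquad\text{so that}\qquad \tilde\rho_k\le\frac CL\sum_i\omega^{k-i}\|\be_i\| .
\]
Multiplying the formula for $A_ke_k$ by $e_k^*$ and using \eqref{eq:nonstep}, we obtain
\begin{equation}\label{eq:conv}
x_k\le C\omega^{k-k_0}\eta+C\tilde\rho_k+\frac CL\sum_i\omega^{k-i}\Big((x_i+\beta)\|\be_i\|+x_i^2+\beta^2+L|\delta\theta_i|_i\Big).
\end{equation}
Since $M^2\eta\le1$, the right side is at most $C\eta$ with $C$ independent of $M$. Taking $M\ge C$ closes the induction.

\emph{Step 3: the averaged bounds.} Let $\|\cdot\|_2$ be the $\ell^2$ norm over $k_0\le k<T$. The kernel $(\omega^l/L)_{l\ge1}$ has total mass at most one. Young's inequality applied to \eqref{eq:conv} gives
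\[
\|x\|_2\le C\Big(\sqrt L\,\eta+\|\tilde\rho\|_2+\beta\|\be\|_2+\sqrt T\beta^2+L\Big(\sum_{k=k_0}^{T-1}|\delta\theta_k|_k^2\Big)^{1/2}\Big)+CM\eta\|x\|_2 .
\]
For small $\eta_0$ the last term is absorbed on the left. Young's inequality also gives $\|\tilde\rho\|_2\le C\|\be\|_2$. Together with the last estimate in \eqref{eq:nonstep}, this proves \eqref{eq:non}.

Under the additional hypotheses, the $J_i$ are deterministic and $\|J_iD_k^{-1}\|\le C/\sqrt L$ for $i\le k$. Therefore
\[
\E\tilde\rho_k^2\le\frac{Cs^2}{L^2}\sum_{\substack{k_0\le i,i'<k\\|i-i'|\le n}}\omega^{2k-i-i'}\le\frac{Cs^2}L,\qquad \beta^2\,\E\|\be_k\|^2\le\frac{s^2}L .
\]
Inserting these in the squared bound for $\|x\|_2$ proves the last claim.
\end{proof}

\end{document}
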